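\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Weyl}{\mathfrak{W}}
\newcommand{\frg}{\mathfrak{g}}
\newcommand{\frn}{\mathfrak{n}}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Estimation algebras on closed smooth manifolds are metabelian or satisfy no Lie identity}
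\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kang, Salmon and Yau showed that a non-degenerate diffusion on a closed connected manifold, observed through a non-constant function in independent white noise, has an infinite-dimensional estimation algebra. We remove the non-degeneracy assumption and strengthen the conclusion. For an arbitrary smooth diffusion in this model there are two possibilities. If the noise fields annihilate the observation function and all its derivatives along the drift, the algebra is an explicit metabelian one. Otherwise a graded degeneration of it contains the whole Weyl algebra. It then satisfies no nontrivial Lie identity and does not embed in the vector fields of any finite-dimensional manifold. The second case occurs for every non-constant observation function under the parabolic H\"ormander condition.
\end{abstract}

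\section{Introduction}

In continuous-time filtering, the unnormalized conditional law of the signal solves the Duncan--Mortensen--Zakai (DMZ) equation. Brockett and Clark \cite{BC} and Mitter \cite{Mitter} proposed to study this equation through the Lie algebra generated by its coefficients, the estimation algebra. When that algebra has finite dimension, it can be used to construct recursive filters. This led to a long classification program in Euclidean space, from Ocone's theorem that the observations must be at most quadratic \cite{Ocone}, through the maximal rank case \cite{YauHu}, to recent work on non-maximal rank \cite{JiaoYau,KDY}. On closed manifolds, Kang, Salmon and Yau \cite{KSY} proved that the algebra is infinite-dimensional if the diffusion is non-degenerate and the observation function is not locally constant.

Infinite dimension alone does not exclude a finite-dimensional filter. By Brockett's homomorphism principle, a filter corresponds to a representation of the estimation algebra by vector fields, and even the vector fields on a line form an infinite-dimensional algebra. The classical example of a real obstruction is the cubic sensor. Hazewinkel and Marcus \cite{HM} showed that its estimation algebra is the Weyl algebra $\Weyl$ of all differential operators in one variable with polynomial coefficients, and that $\Weyl$ has no nonzero representation by vector fields. The nonexistence of filters for that example was derived in \cite{HMS}. We show that on a closed manifold the same obstruction is always present, except in one explicit case.

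Let $M$ be a smooth manifold of dimension $n$ without boundary, and consider the model
\begin{equation}\label{eq:model}
\begin{split}
dX_t&=V_0(X_t)\,dt+\sum_{\alpha=1}^l V_\alpha(X_t)\circ dW^\alpha_t,\\
dY_t&=h(X_t)\,dt+dB_t .
\end{split}
\end{equation}
Here $V_0,\dots,V_l$ are arbitrary smooth vector fields, $h\colon M\to\R^m$ is smooth, and $W$, $B$ are independent standard Brownian motions. Put $L=V_0+\frac12\sum_{\alpha\ge1}V_\alpha^2$. The estimation algebra $\calE$ is generated by $L_0=L^*-\frac12|h|^2$ and $h^1,\dots,h^m$. We also put
\[
\calH=\spn_\R\{V_0^jh^i:\ j\ge0,\ 1\le i\le m\}.
\]
We call $x_0\in M$ a \emph{Weyl point} of $\calE$ if, in suitable weighted coordinates at $x_0$, the leading parts of the elements of $\calE$ span a space containing $\Weyl$ (Definition~\ref{def:weyl}). A Lie algebra \emph{satisfies a Lie identity} if some nonzero element of a free Lie algebra vanishes identically on it. Finite-dimensional algebras, solvable algebras and algebras of vector fields all do.

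\begin{theorem}[Main Theorem]\label{thm:main}
Let $M$ be closed.
\begin{enumerate}
\item[(a)] If $V_\alpha f=0$ for all $f\in\calH$ and $\alpha\ge1$, then $\calE=\R L_0+\calH$ and $\calH$ is an abelian ideal. Thus $\calE$ is metabelian.
\item[(b)] Otherwise the Weyl points of $\calE$ are dense in a nonempty open set. The algebra $\calE$ satisfies no Lie identity, contains operators of arbitrarily high order, and has no injective homomorphism into the smooth vector fields on a finite-dimensional manifold.
\end{enumerate}
In particular, $\calE$ is finite-dimensional if and only if case (a) holds and $\dim\calH<\infty$. Case (b) holds whenever $M$ is connected, $h$ is non-constant, and the parabolic H\"ormander condition holds on a dense set.
\end{theorem}

The parabolic H\"ormander condition at $x$ says that the ideal generated by $V_1,\dots,V_l$ in $\mathrm{Lie}(V_0,\dots,V_l)$ spans $T_xM$. Non-degenerate diffusions satisfy it, so Theorem~\ref{thm:main} contains the main theorem of \cite{KSY}.

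Compactness enters only through the behavior of a function along its gradient lines. Write $\grad f=\sum_{\alpha\ge1}(V_\alpha f)V_\alpha$; for a non-degenerate diffusion this is the gradient in the metric determined by $L$. By an \emph{exponential polynomial} we mean a solution of a nontrivial homogeneous linear differential equation with constant coefficients.

\begin{theorem}[Main Theorem II]\label{thm:main2}
Let $M$ be possibly non-compact, and let $f$ be a function belonging to $\calE$, for example a component of $h$. Suppose that $f\circ\gamma$ is not an exponential polynomial for some integral curve $\gamma$ of $\grad f$. Then all conclusions of Theorem~\ref{thm:main}(b) hold. The hypothesis is satisfied if $\gamma$ is defined on $\R$ and $f\circ\gamma$ is bounded and non-constant.
\end{theorem}

This contains the second main theorem of \cite{KSY}, where the diffusion is non-degenerate, $\gamma$ joins two critical points, and the conclusion is $\dim\calE=\infty$. The stronger conclusion has a consequence for filters, in the sense of Definition~\ref{def:filter}.

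\begin{corollary}\label{cor:filter}
Let $M$ be closed and let $X_0=x_0$ be a Weyl point of $\calE$. There is a nonzero $v\in T_{x_0}M$ such that no smooth function $\varphi$ with $d\varphi(v)\ne0$ has a smooth finite-dimensional filter.
\end{corollary}

Two ideas in our proof come from \cite{KSY}. One is the iteration of $f\mapsto|\grad f|^2$, which goes back to Ocone \cite{Ocone}. The other is the comparison with exponential polynomials along a gradient line. We also use nilpotent approximation \cite{RS,Bellaiche}, and an elementary form of the trace argument known from the involutivity of characteristic varieties \cite{Gabber}. The main difficulty for degenerate diffusions is that the drift may dominate the second-order part of $L$ at the scales where the functions in $\calE$ can be analyzed. We overcome it by deforming the weights of the coordinates and showing that the property we need is both open and closed along the deformation. To our knowledge, Theorem~\ref{thm:main}(b) is new for non-degenerate diffusions as well.

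\section{Filtering equations on a smooth manifold}

\subsection{Preliminaries and notation}

Functions are identified with multiplication operators. Fix coordinates $z_1,\dots,z_n$ centered at $x_0$ and real weights $w_1,\dots,w_n>0$. Give $z^\beta\partial^\gamma$ the weight $w\cdot(\beta-\gamma)$. For a differential operator $P$, expand its coefficients in Taylor series at $x_0$, and let $P_{(e)}$ be the finite sum of the terms of weight $e$. We say that $P$ has \emph{weight at least $e$} if $P_{(e')}=0$ for all $e'<e$. If $P$ and $Q$ have weights at least $e$ and $e'$, then $PQ$ has weight at least $e+e'$ and
\begin{equation}\label{eq:mult}
(PQ)_{(e+e')}=P_{(e)}Q_{(e')}.
\end{equation}
The same rule holds when an operator is applied to a function. For a vector space $\mathcal S$ of operators put
\[
\gr_e\mathcal S=\{P_{(e)}:\ P\in\mathcal S\text{ has weight at least }e\},
\]
and $\gr\mathcal S=\bigoplus_e\gr_e\mathcal S$. This is a space of operators with polynomial coefficients. By \eqref{eq:mult}, it is a Lie algebra if $\mathcal S$ is one.

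\begin{definition}\label{def:weyl}
A point $x_0$ is a Weyl point of a Lie algebra $\frg$ of differential operators if, for some coordinates centered at $x_0$ and some weights $w_i\ge w_1=1$,
\[
\gr\frg\supset\Weyl=\spn_\R\{z_1^i\partial_1^j:\ i,j\ge0\}.
\]
\end{definition}

\subsection{The DMZ equation and the estimation algebra}

Let $\pi_t$ be the law of $X_t$ conditioned on $(Y_s)_{s\le t}$. For closed $M$ we have $\pi_t(\varphi)=\sigma_t(\varphi)/\sigma_t(1)$, where the positive measures $\sigma_t$ satisfy $\sigma_0=\pi_0$ and
\begin{equation}\label{eq:dmz}
d\sigma_t(\varphi)=\sigma_t(L\varphi)\,dt+\sum_{i=1}^m\sigma_t(h^i\varphi)\,dY^i_t
\end{equation}
for all smooth $\varphi$ \cite[Chapter~3]{BainCrisan}. In Stratonovich form, $L$ is replaced by $A=L-\frac12|h|^2$.

\begin{definition}\label{def:filter}
A smooth finite-dimensional filter for $\varphi$ consists of a finite-dimensional manifold $M'$, a point $\eta_0\in M'$, smooth vector fields $Z_0,\dots,Z_m$ and a smooth function $\Psi$ on $M'$, such that the solution of
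\[
d\eta_t=Z_0(\eta_t)\,dt+\sum_{i=1}^mZ_i(\eta_t)\circ dY^i_t
\]
satisfies $\Psi(\eta_t)=\pi_t(\varphi)$ up to an almost surely positive stopping time.
\end{definition}

Adjoints are taken with respect to a fixed smooth positive density. The map $P\mapsto-P^*$ is a Lie algebra isomorphism from $\calE$ onto
\[
\calA=\mathrm{Lie}(A,h^1,\dots,h^m).
\]
On leading parts it acts as minus the Euclidean adjoint, which preserves $\Weyl$. Hence $\calE$ and $\calA$ have the same Weyl points, and we work with $\calA$. They also contain the same space of functions, which we denote by $\calF$. We have
\begin{equation}\label{eq:gamma}
\begin{split}
[A,f]&=\grad f+Lf,\\
[[A,f],g]&=\Gamma(f,g):=\sum_{\alpha\ge1}(V_\alpha f)(V_\alpha g),
\end{split}
\end{equation}
so $\Gamma(\calF,\calF)\subset\calF$.

\section{Background on Lie identities}

This section puts the obstruction of \cite{HM} in a form that passes from $\gr\frg$ to $\frg$. The two lemmas are standard arguments from the theory of polynomial identities (see \cite{Razmyslov}), and we include the proofs.

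By polarization, a real Lie algebra that satisfies a Lie identity satisfies a multilinear one. For a multilinear Lie polynomial $S$, let $S(\frg)$ be the span of its values on $\frg$. This is an ideal, because each $\ad P$ is a derivation.

\begin{lemma}\label{lem:weyl}
If $S\ne0$ is multilinear, then $S(\Weyl)=\Weyl$.
\end{lemma}

\begin{proof}
Expand $S$ as $\sum_\tau c_\tau P_{\tau(N)}\cdots P_{\tau(1)}$, summed over permutations, and number the variables so that $c_{\mathrm{id}}\ne0$. Take $P_j=z_1^j\partial_1^{j-1}$. This operator raises degrees by one and kills $z_1^i$ exactly when $i<j-1$. The product indexed by $\tau$ therefore kills the function $1$ unless $\tau(i)\le i$ for all $i$, that is, unless $\tau=\mathrm{id}$. So $S(P_1,\dots,P_N)$ sends $1$ to a nonzero multiple of $z_1^N$, and the ideal $S(\Weyl)$ contains a non-scalar element.

Identify $z_1^i\partial_1^j$ with the monomial $z_1^i\xi^j$. Then $\ad\partial_1$ and $-\ad z_1$ are the two partial derivatives. Hence the ideal contains an element of degree exactly one. The bracket with that element is a nonzero directional derivative, which maps $\Weyl$ onto $\Weyl$.
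\end{proof}

\begin{lemma}\label{lem:vect}
If $N>\nu^2+2\nu$, the smooth vector fields on a $\nu$-dimensional manifold satisfy the Lie identity
\[
\sum_\tau\sgn(\tau)\,(\ad Z_{\tau(1)})\cdots(\ad Z_{\tau(N)})Z_0=0 .
\]
\end{lemma}

\begin{proof}
The Lie polynomial is nonzero, since the word $Z_1\cdots Z_NZ_0$ has coefficient one. In coordinates, each component of the left side is a linear combination of terms
\[
\det\big(\partial^{\beta_i}Z_j^{\mu_i}\big)_{i,j=1}^N\;\partial^{\beta_0}Z_0^{\mu_0},
\qquad \sum_{i=0}^N|\beta_i|=N .
\]
The determinant vanishes unless the pairs $(\beta_i,\mu_i)$, $i\ge1$, are distinct. In that case at most $\nu$ of them have $|\beta_i|=0$ and at most $\nu^2$ have $|\beta_i|=1$. Then $\sum|\beta_i|\ge2N-2\nu-\nu^2>N$, which is impossible.
\end{proof}

\begin{proposition}\label{prop:conseq}
Let $\frg$ have a Weyl point. In the corresponding coordinates and weights, $\gr S(\frg)\supset\Weyl$ for every multilinear $S\ne0$. Moreover, $\frg$ satisfies no Lie identity, contains operators of arbitrarily high order, and does not embed in the vector fields of a finite-dimensional manifold.
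\end{proposition}

\begin{proof}
Every monomial of $\Weyl$ is the leading part of an element of $\frg$, so the orders in $\frg$ are unbounded. By \eqref{eq:mult}, the values of $S$ on these monomials lie in $\gr S(\frg)$. They span $\Weyl$ by Lemma~\ref{lem:weyl}. In particular $S(\frg)\ne0$, and the last assertion follows from Lemma~\ref{lem:vect}.
\end{proof}

\section{Existence of Weyl points}

Both main theorems rest on the following local criterion, in which $M$ is arbitrary.

\begin{theorem}\label{thm:local}
Let $r=\binom{n+2}{2}+1$. Let $f_1,\dots,f_r\in\calF$, and let $R_1,\dots,R_r$ belong to the associative algebra generated by $C^\infty(M)$ and $V_1,\dots,V_l$. Then the Weyl points of $\calA$ are dense in the open set where $\det(R_if_j)\ne0$.
\end{theorem}

Fix a nonempty open set $\Omega$ on which this determinant does not vanish. In the rest of the section we find a Weyl point in $\Omega$, shrinking $\Omega$ when necessary.

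\subsection{An adapted frame at a generic point}

Let $\calD_j(x)\subset T_xM$ be spanned by the brackets of $V_1,\dots,V_l$ of length at most $j$. A bounded, integer-valued, lower semicontinuous function is locally constant on a dense open set. We may therefore assume that $\calD_1,\dots,\calD_{n+1}$ have constant ranks on $\Omega$. The rank $k$ of $\calD_1$ is positive, since otherwise $(R_if_j)$ would have rank at most one. Thus $\calD_s=\calD_{s+1}$ for some $s\le n$. Then $\calD_j=\calD_s$ for all $j\ge s$, and $\calD_s$ is involutive. Let $p$ be its rank.

After shrinking $\Omega$, choose a frame $T_1,\dots,T_n$ such that each $\calD_j$ is spanned by an initial segment of the frame and
\begin{equation}\label{eq:ortho}
\Gamma(f,g)=\sum_{i\le k}(T_if)(T_ig).
\end{equation}
For $i\le p$ let $d_i$ be the least $j$ with $T_i\in\calD_j$. For $i,j\le p$, the bracket $[T_i,T_j]$ involves only those $T_\mu$ with $\mu\le p$ and $d_\mu\le d_i+d_j$. Write $T^\beta=T_1^{\beta_1}\cdots T_n^{\beta_n}$.

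For a finite set $\mathcal B$ of multi-indices, consider the linear maps
\[
\calF\to\R^{\mathcal B},\qquad g\mapsto\big(T^\beta g(x)\big)_{\beta\in\mathcal B}.
\]
Their rank is lower semicontinuous in $x$. By Baire's theorem we can fix $x_0\in\Omega$ such that, for each $\mathcal B$, the rank is constant in some neighborhood of $x_0$. There the images form a smooth vector bundle, and so do their annihilators. This gives the following extension property.

\begin{itemize}
\item[(E)] If $\sum_{\beta\in\mathcal B}c_\beta T^\beta g(x_0)=0$ for all $g\in\calF$, then the constants $c_\beta$ extend to smooth functions such that $\sum_{\beta\in\mathcal B}c_\beta T^\beta$ annihilates $\calF$ near $x_0$.
\end{itemize}

We use the coordinates
\[
z\mapsto\exp(z_nT_n)\circ\dots\circ\exp(z_1T_1)(x_0),
\]
in which
\begin{equation}\label{eq:coord}
\partial^\beta g(0)=T^\beta g(x_0).
\end{equation}
The leaf of $\calD_s$ through $x_0$ is locally $\{z_{p+1}=\dots=z_n=0\}$. We write $y=(z_1,\dots,z_k)$.

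The next lemma will be applied on this leaf, with $q=p$, and on $M$, with $q=n$. In the first case all functions and the fields $T_1,\dots,T_p$ are restricted to the leaf.

\begin{lemma}\label{lem:ideal}
Let $w_1,\dots,w_q>0$ be weights such that, for $i,j\le q$, the bracket $[T_i,T_j]$ involves only those $T_\mu$ with
\begin{equation}\label{eq:subadd}
w_\mu\le w_i+w_j .
\end{equation}
\begin{enumerate}
\item The field $T_i$ has weight at least $-w_i$. The fields $\hat T_i=(T_i)_{(-w_i)}$ are a basis of a Lie algebra $\frn$, graded by $\deg\hat T_i=w_i$. The difference $\hat T_i-\partial_i$ involves only those $\partial_j$ with $w_j>w_i$.
\item The pairing $\langle u,F\rangle=(uF)(0)$ between the enveloping algebra $U(\frn)$ and $\R[z_1,\dots,z_q]$ is perfect in each degree. The annihilator of $\gr\calF$ is a graded left ideal.
\item If \eqref{eq:subadd} is always strict, then $\hat T_i=\partial_i$.
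\end{enumerate}
\end{lemma}

\begin{proof}
1) A product of the $T_i$ whose weights $w_i$ add up to at most $e$ is a combination, with smooth coefficients, of the $T^\beta$ with $w\cdot\beta\le e$. This follows from \eqref{eq:subadd} by induction on the number of factors. Apply it to $T^\beta T_i$ and use \eqref{eq:coord}. We find $\partial^\beta(T_iz_j)(0)=0$ whenever $w\cdot\beta+w_i<w_j$, so $T_i$ has weight at least $-w_i$. The coefficient of $\partial_j$ in $\hat T_i$ is homogeneous of weight $w_j-w_i$, and $T_iz_j(0)=\delta_{ij}$. This gives the stated form of $\hat T_i$. If $[T_i,T_j]=\sum c_{ij}^\mu T_\mu$, then \eqref{eq:mult} gives
\begin{equation}\label{eq:hatbracket}
[\hat T_i,\hat T_j]=\sum_{w_\mu=w_i+w_j}c_{ij}^\mu(x_0)\hat T_\mu .
\end{equation}

2) By \eqref{eq:mult} and \eqref{eq:coord}, $\langle\hat T^\beta,F\rangle=\partial^\beta F(0)$. The $\hat T^\beta$ are a basis of $U(\frn)$, so the pairing is perfect in each degree. Let $u=\sum_{w\cdot\beta=e}c_\beta\hat T^\beta$ annihilate $\gr\calF$. On $\calF$, the functional $g\mapsto\sum c_\beta T^\beta g(x_0)$ vanishes on the common kernel of the finitely many functionals $g\mapsto T^\beta g(x_0)$ with $w\cdot\beta<e$. It is therefore a linear combination of them. So there are further constants $c_\beta$ with
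\begin{equation}\label{eq:relation}
\sum_{w\cdot\beta\le e}c_\beta T^\beta g(x_0)=0\qquad(g\in\calF).
\end{equation}
By (E), this extends to an operator $R=\sum_{w\cdot\beta\le e}c_\beta T^\beta$ that annihilates $\calF$ near $x_0$. If $g\in\calF$ has weight at least $e+w_i$, then
\[
0=(T_iRg)(x_0)=\big\langle\hat T_iu,\;g_{(e+w_i)}\big\rangle .
\]
Hence $\hat T_iu$ annihilates $\gr\calF$.

3) By \eqref{eq:hatbracket} the $\hat T_i$ commute. Thus $\partial^\beta(\hat T_iF)(0)=\langle\hat T^\beta\hat T_i,F\rangle=\partial^\beta\partial_iF(0)$ for all $\beta$ and $F$.
\end{proof}

\subsection{Leading parts along the leaf}

\begin{lemma}\label{lem:trace}
Let $\frn$ be a finite-dimensional real Lie algebra graded by positive integers, and let $\Lambda$ be a finitely generated graded $\frn$-module. If $\Lambda/[\frn,\frn]\Lambda$ is finite-dimensional, then so is $\Lambda$.
\end{lemma}

\begin{proof}
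We use induction on $\dim[\frn,\frn]$, the abelian case being trivial. Let $C\ne0$ be a homogeneous element of $[\frn,\frn]$ of maximal degree. It is central. The induction hypothesis for $\frn/\R C$ shows that $\Lambda/C\Lambda$ is finite-dimensional. The degrees in $\Lambda$ are bounded below and $C$ raises them, so homogeneous lifts of a basis of $\Lambda/C\Lambda$ generate $\Lambda$ over $\R[C]$.

Now $\frn$ acts linearly on $\Lambda\otimes_{\R[C]}\R(C)$, a vector space of finite dimension $\delta$ over the field $\R(C)$. Since $C$ is a sum of commutators, its trace $\delta C$ is zero. Thus $\delta=0$. So $\Lambda$ is a finitely generated torsion $\R[C]$-module, and it is finite-dimensional over $\R$.
\end{proof}

\begin{lemma}\label{lem:leaf}
Give the leaf coordinates the weights $d_1,\dots,d_p$. There is $g\in\calF$ whose restriction to the leaf has as leading part a nonzero homogeneous polynomial in $y$ alone, of degree at least $3$.
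\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:ideal} with $q=p$ and $w=d$, and write $\hat\calF$ for the resulting space $\gr\calF$. For $k<\mu\le p$, the field $T_\mu$ is a combination, with smooth coefficients, of fields $T_j$ and $[T_i,T_j]$ with $i\le k$ and $d_j<d_\mu$. Taking parts of weight $-d_\mu$ shows that $\hat T_\mu\in[\frn,\frn]$, and that $\hat T_1,\dots,\hat T_k$ generate $\frn$. In particular, a polynomial annihilated by $\hat T_1,\dots,\hat T_k$ is constant.

There are fewer than $r$ monomials of weight at most $2$. Some nontrivial combination $f$ of $f_1,\dots,f_r$ therefore has weight at least $3$ on the leaf. Its Taylor series on the leaf is nonzero, because some $R_if(x_0)$ is nonzero and $R_i$ differentiates only along the leaf. So $\hat\calF$ contains a homogeneous $F\ne0$ of weight $e\ge3$. By \eqref{eq:gamma} and \eqref{eq:ortho} it also contains $\sum_{i\le k}(\hat T_iF)^2$, which is nonzero and has weight $2e-2>e$. Iterating, we get $\dim\hat\calF=\infty$.

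Let $J$ be the annihilator of $\hat\calF$. By Lemma~\ref{lem:ideal}, $\Lambda=U(\frn)/J$ is a cyclic graded module of infinite dimension. Since $[\frn,\frn]U(\frn)=U(\frn)[\frn,\frn]$, Lemma~\ref{lem:trace} shows that $J+U(\frn)[\frn,\frn]$ has infinite codimension. It therefore annihilates nonzero homogeneous polynomials $F$ of arbitrarily large weight. Such an $F$ lies in $\hat\calF$, and $\langle u,\hat T_\mu F\rangle=0$ for all $u$ and all $\mu>k$. Thus $\hat T_\mu F=0$ for $k<\mu\le p$. By the triangular form of these fields, $F$ depends only on $y$.
\end{proof}

\subsection{Deformation of the weights}

Fix $g$ as in Lemma~\ref{lem:leaf}, with leading part of degree $e_0$. Choose $\kappa>\max(e_0,s)$ and put $d_i=\kappa$ for $i>p$. For the weights $d_1,\dots,d_n$, the function $g$ has the same leading part on $M$ as on the leaf. For these weights, however, the first-order terms of $A$ may dominate its second-order terms. We therefore consider the family
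\[
w_i(\theta)=1+\theta(d_i-1),\qquad0<\theta<1,
\]
and write $\gr^\theta$ for the associated graded spaces. The coordinates $y$ have weight $1$, and all others have weight greater than $1$.

If $T_\mu$ occurs in $[T_i,T_j]$, then $d_\mu\le d_i+d_j$. This was noted above for $i,j\le p$, and otherwise it follows from $d_\mu\le\kappa$. Hence
\[
w_\mu(\theta)\le w_i(\theta)+w_j(\theta)-(1-\theta).
\]
Lemma~\ref{lem:ideal} now applies with $q=n$ and gives $\hat T_i=\partial_i$. Write $\zeta_i$ for $\partial_i\in U(\frn)$. The annihilator of $\gr^\theta\calF$ is a weighted homogeneous ideal $I_\theta\subset\R[\zeta_1,\dots,\zeta_n]$. By \eqref{eq:ortho}, $\gr^\theta\calF$ is closed under
\[
\Gamma_0(F,G)=\sum_{i\le k}(\partial_iF)(\partial_iG).
\]
Put $\Delta=\zeta_1^2+\dots+\zeta_k^2$, the Laplacian in $y$.

\begin{lemma}\label{lem:equiv}
For each $\theta\in(0,1)$ the following are equivalent.
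\begin{enumerate}
\item[(i)] $\gr^\theta\calF$ contains a nonzero homogeneous polynomial in $y$ of degree at least $3$.
\item[(ii)] No power of $\Delta$ belongs to $I_\theta$.
\item[(iii)] For some nonzero $a\in\R^k$, the space $\gr^\theta\calF$ contains $(a\cdot y)^j$ for all $j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly (iii) implies (i).

Assume (i). Iterating $F\mapsto\Gamma_0(F,F)$ produces nonzero, nonnegative, homogeneous polynomials $F(y)\in\gr^\theta\calF$ of arbitrarily large degree $2j$. Averaging over the orthogonal group shows that the number $\Delta^jF$ is a positive multiple of the mean of $F$ on the unit sphere. So $\Delta^j\notin I_\theta$ for arbitrarily large $j$. Since $I_\theta$ is an ideal, (ii) follows.

Assume (ii). Let $\Sigma\subset\C^k\times\C^{n-k}$ be the zero set of $I_\theta$, and let the dot product be complex bilinear. By the Nullstellensatz there is $(a,b)\in\Sigma$ with $a\cdot a\ne0$.

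Consider the complex formal power series whose homogeneous components all lie in $\gr^\theta\calF\otimes\C$. They are exactly the series annihilated by $I_\theta$ under the pairing, and they form a space closed under $\Gamma_0$. The series $\exp(\zeta\cdot z)$ is among them if and only if $\zeta\in\Sigma$. For $\zeta'=(a',b')$ and $\zeta''=(a'',b'')$ we have
\[
\Gamma_0\big(e^{\zeta'\cdot z},e^{\zeta''\cdot z}\big)=(a'\cdot a'')\,e^{(\zeta'+\zeta'')\cdot z},
\]
and therefore
\begin{equation}\label{eq:add}
\zeta',\zeta''\in\Sigma,\quad a'\cdot a''\ne0\quad\Longrightarrow\quad\zeta'+\zeta''\in\Sigma .
\end{equation}
In particular $2^j(a,b)\in\Sigma$ for all $j\ge0$. The set $\Sigma$ is closed and invariant under the dilations $\zeta_i\mapsto t^{w_i}\zeta_i$, $t>0$. Apply the dilation with $t=2^{-j}$ and let $j\to\infty$. Since $w_i>1$ for $i>k$, we obtain $(a,0)\in\Sigma$.

The set $\{a':(a',0)\in\Sigma\}$ is defined by real homogeneous polynomials, so it is a complex cone invariant under conjugation. After multiplying $a$ by a scalar we may assume $a+\bar a\ne0$. Since $a\cdot\bar a>0$, \eqref{eq:add} gives $(a+\bar a,0)\in\Sigma$. The homogeneous components of $\exp((a+\bar a)\cdot y)$ now give (iii).
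\end{proof}

\begin{lemma}\label{lem:all}
The conditions of Lemma~\ref{lem:equiv} hold for every $\theta\in(0,1)$.
\end{lemma}

\begin{proof}
Let $\Theta$ be the set of $\theta$ for which they hold. Suppose that the Taylor series of an element of $\calF$ is a homogeneous polynomial $F(y)$ of degree $e$ plus terms $c_\beta z^\beta$ with $w(\theta)\cdot\beta>e$. These strict inequalities persist for nearby $\theta$: they are automatic when $|\beta|>e$, and only finitely many other $\beta$ occur. By (i), $\Theta$ is open. The same argument at $\theta=1$, applied to $g$, shows that $\Theta$ is nonempty.

If $\theta\notin\Theta$, then $\Delta^j\in I_\theta$ for some $j$. As in \eqref{eq:relation}, there is a relation
\[
(\Delta^jf)(0)=\sum_{w(\theta)\cdot\beta<2j}c_\beta\,\partial^\beta f(0)\qquad(f\in\calF).
\]
The finitely many $\beta$ in this sum satisfy $w(\theta')\cdot\beta<2j$ for $\theta'$ near $\theta$. The relation then shows that $\Delta^j\in I_{\theta'}$. So the complement of $\Theta$ is open too, and $\Theta=(0,1)$.
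\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Choose $\theta$ so small that all $w_i(\theta)<2$. Every operator of order at most one then has weight greater than $-2$. By \eqref{eq:ortho}, $A-\frac12\sum_{i\le k}T_i^2$ is such an operator. Hence $\Delta\in\gr^\theta\calA$.

By Lemma~\ref{lem:all}, after an orthogonal change of the coordinates $y$, the algebra $\gr^\theta\calA$ also contains all powers of $z_1$. The formula
\[
[\Delta,z_1^{i+1}\partial_1^j]=2(i+1)z_1^i\partial_1^{j+1}+i(i+1)z_1^{i-1}\partial_1^j
\]
shows, by induction on $j$, that it contains every $z_1^i\partial_1^j$. Thus $x_0$ is a Weyl point.
\end{proof}

\section{Nonexistence of Lie identities and of filters}

The hypothesis of Theorem~\ref{thm:local} will come from the following smooth version of Kronecker's criterion for Hankel determinants.

\begin{lemma}\label{lem:hankel}
Let $u$ be smooth on an open interval and not an exponential polynomial. Then for no $r\ge1$ does $H_r=\det(u^{(i+j)})_{0\le i,j<r}$ vanish identically.
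\end{lemma}

\begin{proof}
Suppose otherwise. Since $H_1=u\not\equiv0$, there is $r\ge1$ with $H_r\not\equiv0$ and $H_{r+1}\equiv0$. On a component $\mathcal J$ of $\{H_r\ne0\}$ there are then smooth functions $c_j$ with
\[
u^{(i+r)}=\sum_{j<r}c_ju^{(i+j)},\qquad0\le i\le r .
\]
Differentiate the $i$th equation and subtract the next one. This gives $\sum_jc_j'u^{(i+j)}=0$ for $i<r$, so the $c_j$ are constant. On $\mathcal J$, the function $H_r$ is thus the Wronskian of $r$ solutions of an equation of order $r$ with constant coefficients, and it is a nonzero multiple of $\exp(c_{r-1}t)$. It cannot tend to zero at a finite endpoint of $\mathcal J$. So $\mathcal J$ is the whole interval and $u$ is an exponential polynomial, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main2}]
Let $G=\grad f$ and $u=f\circ\gamma$. Since $Gg=\Gamma(f,g)$, all the functions $G^jf$ lie in $\calF$, and $(G^jf)\circ\gamma=u^{(j)}$. Take $f_j=G^{j-1}f$ and $R_i=G^{i-1}$. By Lemma~\ref{lem:hankel}, $\det(R_if_j)$ is nonzero at some point of $\gamma$. Theorem~\ref{thm:local} and Proposition~\ref{prop:conseq} give the conclusions.

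For the last sentence, note that $u'=\Gamma(f,f)\circ\gamma\ge0$. A bounded exponential polynomial on $\R$ is a finite trigonometric sum, hence almost periodic. If it is monotone, it is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $V_\alpha f=0$ for all $\alpha\ge1$, then $[A,f]=V_0f$ by \eqref{eq:gamma}. Under the hypothesis of (a), this gives $\calA=\R A+\calH$ with $\calH$ an abelian ideal. Taking adjoints proves (a).

Otherwise let $j$ be minimal such that $f=V_0^jh^i$ satisfies $V_\alpha f\not\equiv0$ for some $i$ and some $\alpha\ge1$. Then $f=(\ad A)^jh^i\in\calF$. Take the integral curve of $\grad f$ through a point where $\Gamma(f,f)>0$. As $M$ is closed, it is defined on $\R$, and $f$ is bounded and non-constant along it. Theorem~\ref{thm:main2} proves (b).

Finally, in case (a) the algebra $\mathrm{Lie}(V_0,\dots,V_l)$ acts on $\calH$. The kernel of this action is an ideal containing $V_1,\dots,V_l$. Hence $dh=0$ wherever the parabolic H\"ormander condition holds. If that set is dense and $M$ is connected, $h$ is constant.
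\end{proof}

The proof of the corollary is a version of the homomorphism principle used in \cite{HMS}.

\begin{proof}[Proof of Corollary~\ref{cor:filter}]
Take the coordinates of Definition~\ref{def:weyl} and let $v=\partial_1|_{x_0}$. Suppose that $\varphi$ has a filter as in Definition~\ref{def:filter}. We show that $d\varphi(v)=0$.

Form the symmetric algebra on the vector space $C^\infty(M)$, write its generators as $\sigma(\psi)$, and invert $\sigma(1)$. Each element $F$ of the resulting algebra can be evaluated at $\sigma_t$. A differential operator $P$ defines a derivation $D_P$ by $D_P\sigma(\psi)=\sigma(P\psi)$, and $[D_P,D_Q]=D_{[P,Q]}$. Put $D_0=D_A$ and $D_i=D_{h^i}$. By \eqref{eq:dmz} and It\^o's formula,
\[
\begin{split}
dF(\sigma_t)={}&\Big(D_0+\tfrac12\sum_{i\ge1}D_i^2\Big)F(\sigma_t)\,dt\\
&+\sum_{i\ge1}D_iF(\sigma_t)\,dY_t^i .
\end{split}
\]
The same formula, with $Z_i$ in place of $D_i$, holds for $\Phi(\eta_t)$ with $\Phi\in C^\infty(M')$.

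Write $F\sim\Phi$ if $F(\sigma_t)=\Phi(\eta_t)$ up to the given stopping time. In that case, taking covariations with $Y^i$ and using continuity in $t$ gives $D_iF\sim Z_i\Phi$ for $i\ge1$. Repeating this gives $D_i^2F\sim Z_i^2\Phi$, and the $dt$ terms then give $D_0F\sim Z_0\Phi$. We apply this to $F=\sigma(\varphi)/\sigma(1)$, for which $F\sim\Psi$. For every Lie polynomial $\ell$ and $P=\ell(A,h^1,\dots,h^m)$ we obtain
\[
D_PF\sim\ell(Z_0,\dots,Z_m)\Psi .
\]

Let $S$ be the identity of Lemma~\ref{lem:vect} for $M'$. Each $P\in S(\calA)$ can be written with an $\ell$ for which $\ell(Z_0,\dots,Z_m)=0$. At $t=0$, where $\sigma_0=\delta_{x_0}$, this yields
\begin{equation}\label{eq:kill}
(P\varphi)(x_0)-\varphi(x_0)(P1)(x_0)=0 .
\end{equation}
By Proposition~\ref{prop:conseq}, some $P\in S(\calA)$ has weight at least $-1$ and $P_{(-1)}=\partial_1$. All $w_i$ are at least $1$, so at the point $x_0$ this operator equals $\partial_1$ plus a constant. Equation \eqref{eq:kill} then reads $\partial_1\varphi(x_0)=0$.
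\end{proof}

\begin{remark}
In case (b), if $M$ is connected and the model is real analytic, the determinant used above is analytic, so the Weyl points are dense in $M$. This can fail for smooth models, since an open set on which $h$ is constant contains no Weyl point.
\end{remark}

\begin{remark}
Two non-compact cases are worth recording. First, suppose that $L$ is non-degenerate, its metric is complete, and $M$ is connected. Then Theorem~\ref{thm:main2} applies to every bounded non-constant component of $h$. Indeed, $\int|\gamma'|^2dt$ is at most the oscillation of that component, so gradient lines exist for all time. Second, consider $\R^n$ with unit diffusion and any smooth drift, and let some $h^i$ be a polynomial of degree at least $3$. Its iterates under $f\mapsto\Gamma(f,f)$ are polynomials of distinct degrees, so they have linearly independent Taylor series, and Theorem~\ref{thm:local} applies.
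\end{remark}

\section{Conclusion}

For the model \eqref{eq:model} on a closed manifold, the size of the estimation algebra is decided by whether the noise fields annihilate the functions $V_0^jh^i$. If they do, the algebra is $\R L_0+\calH$. If they do not, it has a graded degeneration containing the algebra of the cubic sensor, and it satisfies no Lie identity. Neither case requires an assumption on the rank of the diffusion. The resulting nonexistence of smooth finite-dimensional filters was proved for signals started at a Weyl point and for statistics outside a hyperplane. Other initial laws and correlated observation noise are not treated here.

\end{document}
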